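# When to Oversample Minorities: Minimax-Regret Sample Selection with Continuous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a population consists of unrelated groups, the minimax-regret trial enrolls each group in proportion to the two-thirds power of its size. We solve the sample selection problem when participants have $d$ continuous covariates and information can be shared through a bound on the $L^r$ norm of the $s$-th derivatives of the treatment effect. We determine the minimax regret up to a factor $1+o(1)$, over all decision rules, for random sampling, for arbitrary static designs, and for fully adaptive trials. The same enrollment density is optimal in all three settings. With constant noise, it is proportional to the population density raised to the power $(2s+d)/(3s+d-d/r)$. Minorities should therefore be oversampled exactly when $s>d/r$. Representative sampling is optimal when $s=d/r$, and majorities should be oversampled when $s<d/r$. We also obtain the exact cost, in sample size, of any other composition and of any convex enrollment quota.

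## 1 Introduction

A trial that is meant to guide individualized treatment must recruit its participants before it knows who benefits. Should the sample mirror the population? Or should rare kinds of people be enrolled beyond their share?

Hu, Zhu, Brunskill and Wager (2024) answer these questions for finitely many groups with unrelated treatment effects. A group with population share $\alpha_g$ should receive a number of places proportional to $\alpha_g^{2/3}$, so minorities are oversampled. This answer depends on where the group boundaries are drawn: splitting a group into $m$ equal parts multiplies its total weight by $m^{1/3}$. It also leaves out covariates such as age or blood pressure, for which one participant is informative about similar people.

This paper treats continuous covariates. A person is described by a group and by $d$ real measurements. The population has density $p$, and outcomes have noise level $\sigma(x)$. The researcher knows only that the treatment effect $\tau$ is bounded and satisfies $\|\nabla^s\tau\|_{L^r}\le L$. This covers Lipschitz effects ($s=1$, $r=\infty$), the model behind smoothing splines ($s=r=2$), and bounded total variation ($s=r=1$), which allows sharp subgroup boundaries in unknown places.

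Our main finding is that the asymptotically minimax-regret enrollment density is

$$
q^*(x)\ \propto\ \Big(p(x)\,\sigma(x)^{2s/(2s+d)}\Big)^{\theta},\qquad \theta=\frac{2s+d}{3s+d-d/r}.
$$

The exponent is below one exactly when $s>d/r$, the threshold in the Sobolev embedding theorem. Thus the recommendation to oversample minorities holds for sufficiently regular heterogeneity and reverses for rough heterogeneity. The result places no restriction on the decision rule, and it holds even if every enrollment may depend on all earlier outcomes.

Section 2 states the theorem, which also allows for enrollment quotas and for aversion to large individual losses. Section 3 shows that the proportional, two-thirds and egalitarian selections are special or limiting cases of one formula. Section 4 gives a numerical example.

### 1.1 Related work

We use the minimax-regret approach to treatment choice of Manski (2004). Group-specific sample sizes are studied by Schlag (2006), Manski and Tetenov (2016), and Hu et al. (2024). The last of these explores information sharing numerically, with a two-group Gaussian prior. Stoye (2012) studies decisions from a given sample under bounded heterogeneity. For smooth effects, the order $N^{-s/(2s+d)}$ of the regret is familiar from classification (Yang, 1999; Audibert and Tsybakov, 2007), and Koch et al. (2026) give recent rate results for policy learning. Rates cannot settle our question, because all positive continuous enrollment densities have the same rate.

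In regression, optimal design densities have been derived for particular smoothers (Müller, 1984; Cheng, Hall and Titterington, 1998; Panknin, Müller and Nakajima, 2021). Efromovich (1996, 2008) obtains sharp minimax results, including sequential designs, for squared error over $L^2$-Sobolev balls. That theory rests on the asymptotic optimality of linear estimators, and no such reduction is available for welfare regret. In noiseless approximation on the line, Kuo, Plaskota and Wasilkowski (2016) and Kritzer et al. (2019) find sampling laws with similar Sobolev exponents, with error bounds that match up to constants.

Our theorem has the same form as Zador's (1982) theorem on quantization: an explicit optimal density, and a universal constant defined by a local problem. Tiling by independent priors is a standard device for lower bounds. The upper bound has to deal with the fact that regret changes when a known function is added to $\tau$, so the usual localization by subtracting a pilot estimate fails. We replace it with a multiscale argument. To enforce the budget in adaptive trials we borrow online gradient descent on a price (Zinkevich, 2003; Balseiro, Lu and Mirrokni, 2023).

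## 2 Minimax-Regret Sample Selection with Continuous Covariates

Let $\mathcal X$ be a union of $G\ge1$ disjoint translates of $U=[0,1]^d$, one for each group. The population density $p$ and the noise level $\sigma$ are known, continuous and strictly positive on $\mathcal X$.

Enrolling at $x$ means recruiting two participants with covariates $x$ and randomizing one to each arm. The data are the within-pair differences

$$
Y_i=\tau(X_i)+\sigma(X_i)Z_i,\qquad i=1,\dots,N,
$$

where the $Z_i$ are independent standard Gaussians. As in the 1:1 stratified design of Hu et al. (2024), the baseline outcome cancels and $\sigma^2$ is the sum of the two arm variances.

Fix an integer $s\ge1$, an exponent $r\in[1,\infty]$, and $L,B>0$. The treatment effect belongs to

$$
\mathcal T=\{\tau\in C^\infty(\mathcal X):\ \|\nabla^s\tau\|_r\le L,\ \|\tau\|_\infty\le B\}.
$$

Here $|\nabla^s\tau|$ is the Euclidean norm of the array of $s$-th partial derivatives. Function norms use Lebesgue measure.

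A trial ends by choosing a measurable policy $\delta:\mathcal X\to\{0,1\}$, possibly at random. For a finite $\gamma\in[1,r]$, its worst-case regret is

$$
H_N=\sup_{\tau\in\mathcal T}\ \mathbb E_\tau\int_{\mathcal X}\ell(\tau(x),\delta(x))\,p(x)\,dx,
\qquad \ell(y,\delta)=|y|^\gamma\,\mathbf 1\{\delta\ne\mathbf 1\{y>0\}\}.
$$

The main case is $\gamma=1$, which is utilitarian regret. Larger values put more weight on people who lose a lot, in the spirit of the nonlinear regret of Kitagawa, Lee and Qiu (2022).

**Definition 1.** A trial is of type *iid* if the $X_i$ are independent draws from a fixed density. It is *static* (st) if $(X_1,\dots,X_N)$ is drawn from an arbitrary joint law before any outcome is seen. It is *adaptive* (ad) if each $X_i$ may depend on all earlier data and on external randomization.

The *composition* of a trial is the probability measure $\mu_{N,\tau}(A)=N^{-1}\sum_i\mathbb P_\tau(X_i\in A)$.

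**Definition 2.** A *quota* is a nonempty, convex, weakly closed set $\mathcal M$ of probability measures on $\mathcal X$. A sequence of trials *respects* $\mathcal M$ if $\sup_{\tau\in\mathcal T}\operatorname{dist}(\mu_{N,\tau},\mathcal M)\to0$ in the bounded-Lipschitz metric.

A quota may impose nothing, fix the composition, set minimum shares for some groups, or cap an average recruitment cost.

Define the exponents

$$
\rho=\frac{s}{2s+d},\qquad \beta=\frac{d}{2s+d},\qquad \nu=\frac{\gamma\beta}{r}<1,\qquad \kappa=\frac1{1-\nu},\qquad \theta=\frac{1}{1-\nu+\gamma\rho}.
$$

For a finite measure $\mu$ whose absolutely continuous part has density $q$, let

$$
\Psi(\mu)=\Psi(q)=\big\|\,p\,(\sigma^2/q)^{\gamma\rho}\big\|_{\kappa}\in(0,\infty].
$$

**Theorem 2.1.** *There are constants $0<C_{\rm ad}\le C_{\rm st}\le C_{\rm iid}<\infty$, depending only on $(d,s,r,\gamma)$, with the following properties.*

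*(a) Let $q$ be a continuous positive density. The minimax regret among iid trials with density $q$ is*

$$
(1+o(1))\,C_{\rm iid}\,L^{\gamma\beta}\,\Psi(q)\,N^{-\gamma\rho}.
$$

*(b) Let $k\in\{\rm st,ad\}$, and let $\mathcal M$ be a quota on which $\Psi$ is not identically infinite. Every sequence of trials of type $k$ that respects $\mathcal M$ satisfies*

$$
\liminf_{N\to\infty}N^{\gamma\rho}H_N\ \ge\ C_k\,L^{\gamma\beta}\min_{\mu\in\mathcal M}\Psi(\mu),
$$

*and for some such sequence $N^{\gamma\rho}H_N$ converges to this value.*

*(c) The unique minimizer of $\Psi$ among probability measures is*

$$
q^*(x)\propto\big(p(x)\,\sigma(x)^{2\gamma\rho}\big)^{\theta},\qquad \frac1\theta=1+\gamma\,\frac{s-d/r}{2s+d}. \tag{1}
$$

*Hence $q^*$ is the only optimal density in (a), and a quota leaves the limit in (b) at its unrestricted value if and only if it contains $q^*$. The composition of every asymptotically minimax sequence of unrestricted static trials converges weakly to $q^*$.*

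The design $q^*$ does not depend on $L$, $B$ or the constants $C_k$. The proof below rests on four lemmas, which are proved in the supplement.

*Proof of Theorem 2.1.* We first record the properties of $\Psi$.

**Lemma 2.2.** *The functional $\Psi$ is weakly lower semicontinuous. With $\xi=\gamma\rho\kappa$, every probability measure $\mu$ satisfies*

$$
\left(\frac{\Psi(\mu)}{\Psi(q^*)}\right)^{1/(\gamma\rho)}=\left(\int q^*\,(q^*/q)^{\xi}\right)^{1/\xi}\ge1, \tag{2}
$$

*with equality on the right only for $\mu=q^*$.*

Next we define the constants through an experiment on the unit cube. A *probe* of a function $f$ on $U$ works as follows.

1. It draws, from a finite list, a precision $\eta>0$ and a partition of $U$ into equal dyadic cubes, called cells.
2. It makes a bounded number of queries. A query of cell $c$ returns the average of $f$ over $c$ plus independent $N(0,1/\eta)$ noise.
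3. It outputs a policy $\delta$ that is constant on cells.

A probe may randomize. Its *cost* $t$ is $\eta$ times the number of queries. A probe of type ad is unrestricted. A probe of type st chooses all its queries in advance. A probe of type iid queries each cell once with $\eta=|c|$, so its cost is one. Each type is closed under finite mixtures.

Let $\pi$ be a finitely supported prior on $C_c^\infty((0,1)^d)$. Its roughness is $e(\pi)=(\mathbb E_\pi\|\nabla^sf\|_r^r)^{1/r}$, read as a maximum over the support when $r=\infty$. Let $b_k(\pi,t)$ be the infimum of the Bayes regret $\mathbb E\int_U\ell(f,\delta)$ over probes of type $k$ whose expected cost under $\pi$ is at most $t$. Set

$$
C_k=\sup_{\pi:\,e(\pi)>0}\ \frac{b_k(\pi,1)}{e(\pi)^{\gamma\beta}}. \tag{3}
$$

The types are nested, which gives the ordering of the constants. Tiling $\mathcal X$ with independent rescaled draws from $\pi$ yields the lower bounds.

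**Lemma 2.3.** *We have $0<C_k<\infty$. The lower bounds in (a) and (b) hold, also along any subsequence of sample sizes.*

The main step is to show that these tiled priors are asymptotically least favorable. Write $\psi(z)=1-\nu+\nu z^r$ if $r<\infty$, and $\psi\equiv1$ if $r=\infty$.

**Lemma 2.4.** *Let $\mathcal X=U$, let $\sigma$ be constant, and fix $B,K_0,\varepsilon>0$, with $K_0=1$ if $r=\infty$. For each type $k$ and all large $n$, there is a trial of type $k$ with at most $n$ pairs such that*

$$
(n/\sigma^2)^{\gamma\rho}\ \mathbb E_\tau\int_U\ell(\tau,\delta)\ \le\ C_k\,\psi(\|\nabla^s\tau\|_r)+\varepsilon
$$

*for every smooth $\tau$ with $\|\tau\|_\infty\le B$ and $\|\nabla^s\tau\|_r\le K_0$. For $k={\rm iid}$, the sampling density is uniform.*

For finite $r$ this bound is affine in $\int|\nabla^s\tau|^r$. It can therefore be summed over regions without knowing where $\tau$ is rough.

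**Lemma 2.5.** *The value in (a) is attained. If $k\in\{\rm st,ad\}$ and $\mu$ is a probability measure with $\Psi(\mu)<\infty$, then some sequence of trials of type $k$ respects $\{\mu\}$ and has $\limsup N^{\gamma\rho}H_N\le C_kL^{\gamma\beta}\Psi(\mu)$.*

A quota is weakly compact, so by Lemma 2.2 the minimum in (b) is attained. Lemmas 2.3 and 2.5 now give (a) and (b), and Lemma 2.2 gives all of (c) except its last sentence.

For that sentence, note that the composition of a static trial does not depend on $\tau$. Let $\mu$ be a subsequential limit of the compositions of an asymptotically minimax sequence. Lemma 2.3 with $\mathcal M=\{\mu\}$ gives $\Psi(\mu)\le\Psi(q^*)$, so $\mu=q^*$. ∎

The threshold $s=d/r$ comes from two opposing forces. Additional participants have diminishing returns, which favors spreading the sample toward rare people. But when $r<\infty$, the adversary has a limited amount of heterogeneity to distribute, and places more of it where many people live. This makes populous regions harder to learn. The two forces cancel at $s=d/r$.

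## 3 Conventional Sample Selections as Special Cases

### 3.1 Proportional Selection

With constant noise, (1) gives $q^*/p\propto p^{\theta-1}$. This has the following consequence.

**Corollary 3.1.** *Suppose that $\sigma$ is constant and $p$ is not. For all three types of trial and every finite $\gamma\in[1,r]$, the optimal enrollment rate $q^*(x)/p(x)$ is*

- *strictly decreasing in $p(x)$ if $s>d/r$;*
- *equal to one if $s=d/r$;*
- *strictly increasing in $p(x)$ if $s<d/r$.*

Hu et al. (2024) justify proportional selection when one decision is made for everyone from a pooled estimator. Corollary 3.1 justifies it with individualized decisions and unrestricted estimators. Two examples are bounded variation in one covariate and a square-integrable gradient in two.

When $s<d/r$, a static trial must also randomize whom it enrolls. Given a deterministic list of $N$ points, modify the constant function $B$ so that it vanishes at those points, changing it only in balls of radius $\varepsilon$. For fixed $N$ its roughness is $O(\varepsilon^{d/r-s})$, so it lies in $\mathcal T$ for small $\varepsilon$. This function and its negative generate the same data, and the worst-case regret does not tend to zero.

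### 3.2 The Two-Thirds and Egalitarian Selections

Let $\gamma=1$ and $s/d\to\infty$. Then (1) tends to $q^*\propto p^{2/3}(\sigma^2)^{1/3}$, the utilitarian selection of Hu et al. (2024). Their model corresponds formally to $d=0$. For $\gamma=1$ and $d\ge1$ we always have $\theta>2/3$, so the two-thirds rule oversamples minorities more than is optimal.

If instead $r=\infty$ and $\gamma\to\infty$, then $\theta\to0$ and $\gamma\rho\theta\to1$. The limit is $q^*\propto\sigma^2$, which is their egalitarian selection.

### 3.3 The Cost of Other Selections

By Theorem 2.1, the quantity in (2) is the factor by which a trial with composition $\mu$ must be enlarged to match the regret under $q^*$. It is the exponential of the Rényi divergence of order $1+\xi$ of $q^*$ from $\mu$. The constants $C_k$ cancel, so the factor is the same for all three types of trial. The cost of a quota is the minimum of this factor over the quota.

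The cost of proportional selection is unbounded whenever $s\ne d/r$. Take $\sigma$ constant and $p$ constant within groups. Give one group the share $1-\varepsilon$ if $\theta<1$, or $\varepsilon$ if $\theta>1$, and divide the remainder equally. As $G\to\infty$, the density $q^*$ concentrates on a set with population share $\varepsilon$, and (2) tends to $1/\varepsilon$.

## 4 Case Study: One Majority and Many Small Groups

Consider a stylized population with one group of share 83% and seventeen groups of share 1% each. Covariates are uniform within groups, noise is constant, and $\gamma=1$. Proportional selection gives the small groups 17% of the sample, and the two-thirds rule gives them 47%. The table evaluates (1) and (2).

| Heterogeneity | $(s,r,d)$ | $\theta$ | Optimal share of small groups | Sample size factor, proportional | Sample size factor, two-thirds |
|---|---|---|---|---|---|
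| Lipschitz | $(1,\infty,1)$ | $3/4$ | 38% | 1.19 | 1.02 |
| Spline | $(2,2,1)$ | $10/13$ | 36% | 1.17 | 1.04 |
| Bounded variation | $(1,1,1)$ | $1$ | 17% | 1.00 | 1.31 |
| Bounded variation | $(1,1,2)$ | $4/3$ | 4.5% | 1.10 | 1.69 |

The two-thirds rule is close to optimal here when effects vary gradually in one covariate. When effects may jump along unknown boundaries in two covariates, it needs 69% more participants than the optimal design.

## 5 Discussion

Whether welfare favors oversampling minorities depends on what is assumed about heterogeneity. In the classes studied here it depends only on the sign of $s-d/r$. Adaptivity can change the level of the minimax regret, but it changes neither the optimal composition nor the relative cost of departing from it. A designer who imposes quotas for reasons outside this welfare criterion can use (2) to budget for them.

The results have several limits. They are asymptotic, and they assume Gaussian paired outcomes with known variance. A minority is a region of low density in the coordinates in which smoothness is assumed. The design and the efficiency factors are explicit, but the constants $C_k$ are given only by (3), and we do not know whether they are distinct. Finally, the decision rules that attain these constants are built from large finite games. Finding simple rules that come close is an open problem.

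---

# Supplemental Materials

## A Preliminaries

We write $\operatorname{av}_Q$ for the average over $Q$. In a partition into cubes, each boundary point is assigned to one cube. We often use $\beta=1-2\rho$ and $s\beta=d\rho$, together with three standard facts.

**(F1) Poincaré inequality.** Let $Q$ be a cube of side $l$, and let $\Pi$ be the $L^2(Q)$ projection onto polynomials of degree less than $s$. For $1\le r\le\infty$,

$$
\|f-\Pi f\|_{L^r(Q)}\le C_P\,l^s\|\nabla^sf\|_{L^r(Q)}.
$$

**(F2) Ehrling's inequality.** For every $\varepsilon>0$ there is $C$ such that $\|\nabla^jf\|_r\le\varepsilon\|\nabla^sf\|_r+C\|f\|_1$ for all $f\in C^\infty(U)$ and $0\le j<s$.

**(F3) Gaussian comparison.** Suppose a procedure makes adaptive Gaussian queries in two environments whose means differ by at most $z$ at every query. By the chain rule, the Kullback–Leibler divergence between the two laws is at most $z^2/2$ times the expected total precision under the first. Pinsker's inequality then bounds the total variation distance.

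Both the lower and upper bounds use the following weights. Take a partition of $\mathcal X$ into equal dyadic cubes $D$, positive numbers $p_D,\sigma_D,q_D$, and $L'>0$. Let $v$ be the step function with values $v_D=p_D(\sigma_D^2/q_D)^{\gamma\rho}$, and set

$$
W_D=\frac{|D|\,v_D^\kappa}{\|v\|_\kappa^\kappa},\qquad u_D=L'\,(W_D/|D|)^{1/r}.
$$

Since $1+\kappa\nu=\kappa$,

$$
\sum_DW_D=1,\qquad \|u\|_r=L',\qquad |D|\,v_D\,u_D^{\gamma\beta}=L'^{\,\gamma\beta}\,\|v\|_\kappa\,W_D. \tag{S1}
$$

The next lemma drives the upper bound. It says that, at most scales, the set where $\tau$ is close to zero lies mostly in cubes on which $\tau$ is small on average.

**Lemma A.1.** *Given $K_0,M,z,\omega,T_{\min}>0$, there are integers $T_{\min}\le T_1<\dots<T_J$, each dividing the next, with the following property. Let $1/h$ be a multiple of $T_J$, let $\tau\in C^\infty(U)$ satisfy $\|\nabla^s\tau\|_1\le K_0$, and put $S=\{|\tau|\le2Mh^s\}$. Tile $U$ by cubes of side $T_jh$, and let $V_j$ be the union of the tiles $Q$ with $\operatorname{av}_Q|\tau|>z(T_jh)^s$. Then*

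$$
\frac1J\sum_{j=1}^J|S\cap V_j|\le\omega .
$$

*Proof.* Put $\omega_0=\omega/3$ and $K=K_0/\omega_0$. Choose $0<y\le\min(\omega_0/4,1/2)$ such that every polynomial $P$ of degree less than $s$ with $\operatorname{av}_U|P|\ge1/2$ has $|\{x\in U:|P(x)|\le2y\}|\le\omega_0/4$. This is possible because the polynomials with $\operatorname{av}_U|P|=1/2$ form a compact set, and each of them vanishes only on a null set.

Choose an integer $m\ge1$ with $2C_PK2^{-ms}/z\le y^2$. Choose an integer $T_0\ge T_{\min}$ with $2M\le yzT_0^s/2$, and let $T_j=2^{mj}T_0$.

Fix $j\ge1$ and write $l=T_jh$. Tiles with $\operatorname{av}_Q|\nabla^s\tau|>K$ have total volume at most $\omega_0$. Tiles in which $S$ has relative volume below $\omega_0$ contribute at most $\omega_0$ to $|S\cap V_j|$. Call the remaining tiles of $V_j$ *critical*.

On a critical tile $Q$,

$$
\operatorname{av}_Q\Big(|\tau|-\frac{zl^s}{2K}|\nabla^s\tau|\Big)\ge\frac{zl^s}2 .
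$$

Some subtile $Q'$ of side $2^{-m}l$ satisfies the same inequality. With $\bar\tau=\operatorname{av}_{Q'}|\tau|$, this gives

$$
\bar\tau\ge zl^s/2,\qquad \operatorname{av}_{Q'}|\nabla^s\tau|\le2K\bar\tau/(zl^s).
$$

By (F1), some polynomial $P$ of degree less than $s$ has $\operatorname{av}_{Q'}|\tau-P|\le y^2\bar\tau$. In particular $\operatorname{av}_{Q'}|P|\ge\bar\tau/2$. On $S$ we have $|\tau|\le y\bar\tau$, so

$$
S\cap Q'\subset\{|P|\le2y\bar\tau\}\cup\{|\tau-P|>y\bar\tau\}.
$$

Thus $S$ has relative volume at most $\omega_0/4+y\le\omega_0/2$ in $Q'$, but at least $\omega_0$ in $Q$.

Let $F_j$ be the conditional expectation of $\mathbf 1_S$ given the tiling of side $T_jh$. We have shown that each critical tile satisfies

$$
\int_Q(F_{j-1}-F_j)^2\ge2^{-md}(\omega_0/2)^2|Q|.
$$

The differences $F_{j-1}-F_j$ are orthogonal, so their squared $L^2$ norms sum to at most one. The volume of the critical tiles, summed over all $j$, is therefore at most $2^{md+2}/\omega_0^2$. Take $J\ge2^{md+2}/\omega_0^3$. ∎

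## B Proof of Lemmas

### B.1 Proof of Lemma 2.2

Put $w=p\sigma^{2\gamma\rho}$, so that $\Psi(\mu)^\kappa=\int w^\kappa q^{-\xi}$. Let $\mu_j\to\mu$ weakly, and fix a dyadic partition. Jensen's inequality and the portmanteau theorem give

$$
\liminf_j\Psi(\mu_j)^\kappa\ge\sum_D|D|\,(\inf_Dw)^\kappa\,\big(\mu(\bar D)/|D|\big)^{-\xi}.
$$

As the mesh tends to zero, $\mu(\bar D)/|D|$ converges almost everywhere to $q$, by the differentiation theorem for measures. Fatou's lemma proves lower semicontinuity.

Since $\kappa/\theta=1+\xi$, the function $w^\kappa$ is proportional to $(q^*)^{1+\xi}$. This gives the identity in (2). By Jensen's inequality,

$$
\int q^*(q/q^*)^{-\xi}\ge\Big(\int q\Big)^{-\xi}\ge1.
$$

Equality requires that $q/q^*$ be constant and that $\int q=1$. ∎

### B.2 Proof of Lemma 2.3

Fix a prior $\pi$ with $e=e(\pi)>0$, a number $L'<L$, a number $\varepsilon>0$, and a dyadic partition of $\mathcal X$. Let $p_D$ and $\sigma_D$ be the infima of $p$ and $\sigma$ on $D$.

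**The reference density.** In case (a), put $q_D=\sup_Dq+\varepsilon$. In case (b), let $\mathcal Q$ be the closure of the set of vectors $(\mu(D)/|D|+\varepsilon)_D$, where $\mu$ ranges over probability measures with $\operatorname{dist}(\mu,\mathcal M)\le\varepsilon$. This set is convex and compact. Let $(q_D)$ minimize $\|v\|_\kappa^\kappa$ over $\mathcal Q$. The first-order condition is

$$
\sum_DW_D\,q'_D/q_D\le1\qquad\text{for all }q'\in\mathcal Q. \tag{S2}
$$

**The prior.** Tile each $D$ by blocks $Q=x_Q+h_DU$, and choose the side $h_D$ and an amplitude $a_D$ so that

$$
h_D\sim\Big(\frac{\sigma_D^2e^2}{u_D^2Nq_D}\Big)^{1/(2s+d)},\qquad a_D^2Nq_Dh_D^d=\sigma_D^2 .
$$

Then $a_Dh_D^{-s}\to u_D/e$ and $a_D\sim(u_D/e)^\beta(\sigma_D^2/(Nq_D))^\rho$.

On each block set $\tau(x_Q+h_Dy)=a_Df_Q(y)$, where the $f_Q$ are independent draws from $\pi$. This function is smooth, and $\|\tau\|_\infty=O(N^{-\rho})$. If $r<\infty$, the law of large numbers gives $\|\nabla^s\tau\|_r\to L'$ in probability. If $r=\infty$, then $\|\nabla^s\tau\|_\infty\le L'+o(1)$.

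So $\tau\in\mathcal T$ with probability tending to one. The loss under this prior is always $O(N^{-\gamma\rho})$, and therefore

$$
H_N\ge\sum_D|D|\,p_D\,a_D^\gamma\,\bar R_D-o(N^{-\gamma\rho}). \tag{S3}
$$

Here $\bar R_D$ is the mean, over blocks $Q\subset D$, of $R_Q=\mathbb E\int_U\ell(f_Q(y),\delta(x_Q+h_Dy))\,dy$.

**Reduction to probes.** Fix $Q$. The functions on the other blocks are independent of $f_Q$, so they and the observations outside $Q$ can be simulated by internal randomization. An observation in $Q$ can be simulated from a point evaluation of $f_Q$ with precision $\eta=a_D^2/\sigma_D^2$, by rescaling and adding noise.

Now make two changes. Replace point evaluations by cell averages on a fine dyadic partition of $U$. Replace the policy on each cell by its value at a uniform random point of that cell. The support of $\pi$ consists of finitely many uniformly continuous functions, and $\ell$ is continuous in its first argument. By (F3), the effect of these changes on the regret vanishes as the cells shrink.

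In case (b), hold $N$ fixed and let the cells shrink. We obtain probes of type $k$ whose regrets tend to $R_Q$. Their costs are bounded by $N\eta$, and their expected costs tend to $t_Q=\eta\,\mathbb E\#\{i:X_i\in Q\}$. Hence $R_Q\ge b_k(\pi,t_Q+\varepsilon/q_D)$.

Mixing probes shows that $b_k(\pi,\cdot)$ is convex, and it is nonincreasing. Let $\mu_N$ be the composition averaged over the prior. Jensen's inequality gives

$$
\bar R_D\ge b_k(\pi,q'_D/q_D),\qquad q'_D=\mu_N(D)/|D|+\varepsilon .
$$

Since $\mathcal M$ is convex and $\mathbb P(\tau\in\mathcal T)\to1$, we have $q'\in\mathcal Q$ for large $N$. By (S2) and Jensen's inequality again,

$$
\liminf_N\sum_DW_D\bar R_D\ge b_k(\pi,1). \tag{S4}
$$

In case (a), the expected total precision in a block is at most one. The error from using cell averages is thus small uniformly in $N$. Fix the cells and let $N\to\infty$. The total precision received by a cell $c$ is $\eta$ times a binomial count. Its mean is at most $|c|\sup_Dq/q_D<|c|$, and its variance tends to zero.

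With probability tending to one, uniformly in $Q$, every cell of $Q$ therefore receives precision at most $|c|$. On this event its observations can be simulated from one query of precision $|c|$: add noise to obtain their mean, and then draw the residuals. This is a probe of type iid. Letting the cells shrink proves (S4) in this case too.

**Conclusion.** By (S1), (S3) and (S4),

$$
\liminf_NN^{\gamma\rho}H_N\ge\frac{b_k(\pi,1)}{e(\pi)^{\gamma\beta}}\,L'^{\,\gamma\beta}\,\|v\|_\kappa. \tag{S5}
$$

Let $\varepsilon$ and the mesh of the partition of $\mathcal X$ tend to zero. In case (a), $\|v\|_\kappa\to\Psi(q)$. In case (b), every weak limit point of the step densities $(q_D)$ lies in $\mathcal M$. Lemma 2.2 and the uniform continuity of $p$ and $\sigma$ then give $\liminf\|v\|_\kappa\ge\min_{\mathcal M}\Psi$. Let $L'\uparrow L$ and take the supremum over $\pi$. The argument is unchanged along a subsequence.

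To see that $C_k>0$, let $\pi$ be uniform on $\{f,-f\}$, where $0\le f\le1/4$ and $f\ne0$. If the expected cost under $\pi$ is at most one, then the expected cost under $f$ is at most two. By (F3), the total variation distance between the two laws is below $1/2$. Hence $b_k(\pi,1)\ge\frac14\int f^\gamma$.

To see that $C_k<\infty$, take $\mathcal X=U$ and $p=\sigma=q=L=1$. Step 1 of the next proof, which does not use $C_k$, gives an estimator from uniform samples with $\sup_\tau\mathbb E\|\hat\tau-\tau\|_\gamma^\gamma=O(N^{-\gamma\rho})$. The policy $\mathbf 1\{\hat\tau>0\}$ has loss at most $|\hat\tau-\tau|^\gamma$. The lower bound just proved then forces $C_{\rm iid}<\infty$. ∎

### B.3 Proof of Lemma 2.4

Let $0<\varepsilon<1$. Below, constants in $O(\varepsilon)$ depend only on $d,s,r,\gamma,K_0$. Terms $o(1)$ vanish as $n\to\infty$ with all other choices fixed, uniformly in $\tau$. Put

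$$
h=(\sigma^2/n)^{1/(2s+d)},\qquad a=h^s=(\sigma^2/n)^\rho .
$$

We construct a trial with at most $(1+4\varepsilon)n$ pairs such that

$$
\mathbb E\int_U\ell(\tau/a,\delta)\le C_k\psi(\|\nabla^s\tau\|_r)+O(\varepsilon)+o(1). \tag{S6}
$$

We do this along the real values of $n$ for which $1/h$ is a multiple of a fixed integer $T_J$. Consecutive values have ratio tending to one, and $\varepsilon$ is arbitrary, so (S6) implies the lemma.

**Step 1: A pilot makes the loss bounded.** Enroll $n_0=\lceil\varepsilon n\rceil$ pairs uniformly. Tile $U$ by cubes of side $h_0=h/m_0$, where $m_0$ is an integer. Let $\Pi(x,x')$ be the kernel of the projection onto piecewise polynomials of degree less than $s$, and set

$$
\hat\tau(x)=n_0^{-1}\sum_i\Pi(x,X_i)Y_i,\qquad \Delta=|\hat\tau-\tau|/a .
$$

By (F1) and $\gamma\le r$, the bias has $L^\gamma$ norm at most $C_PK_0m_0^{-s}a$. The kernel is $O(h_0^{-d})$ and vanishes unless its arguments lie in the same cube. The $Y_i$ have bounded moments. Rosenthal's inequality therefore gives, for large $n$,

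$$
\sup_x\mathbb E|\hat\tau(x)-\mathbb E\hat\tau(x)|^{2\gamma}\le C\big[(n_0h_0^d)^{-\gamma}+(n_0h_0^d)^{1-2\gamma}\big]\le Va^{2\gamma}.
$$

Here we used $nh^d=\sigma^2a^{-2}$, and $V$ does not depend on $n$ or $\tau$. The error is at most twice the larger of its bias and noise parts, so

$$
\mathbb E\int\Delta^\gamma\mathbf 1\{\Delta>M\}\le(2C_PK_0m_0^{-s})^\gamma+4^\gamma VM^{-\gamma}.
$$

Choose $m_0$, and then $M\ge1$, to make this at most $\varepsilon$. It follows that $\mathbb E\int\Delta^\gamma\le M^\gamma+1$ and $\mathbb E\int\Delta\le2M$.

Set $\bar M=(2M)^\gamma$, $\bar\ell=\min(\ell,\bar M)$ and $S=\{|\tau|\le2Ma\}$. The remaining steps construct a policy $\delta'$. The final policy $\delta$ equals $\mathbf 1\{\hat\tau>0\}$ where $|\hat\tau|>Ma$, and equals $\delta'$ elsewhere.

Where $\Delta\le M$, either the pilot decides and is correct, or the point lies in $S$. Where $\Delta>M$, the loss $\ell(\tau/a,\delta)$ is at most $(2\Delta)^\gamma$. Hence

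$$
\mathbb E\int_U\ell(\tau/a,\delta)\le\mathbb E\int_S\bar\ell(\tau/a,\delta')+2^\gamma\varepsilon. \tag{S7}
$$

**Step 2: Localization.** Define

$$
\Lambda=\frac{\bar M}{\varepsilon},\qquad \bar\lambda=\frac{\bar M}{\varepsilon^2},\qquad \omega=\frac{\varepsilon}{\bar M+\bar\lambda\Lambda},\qquad K=K_0\,\omega^{-1/r}.
$$

Choose $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $|\{\chi\ne1\}\cap U|\le\varepsilon/\bar M$. By the product rule and (F2), there is $\zeta>0$ such that

$$
\|\nabla^s(\chi f)\|_r\le(1+\varepsilon)\|\nabla^sf\|_r+(\varepsilon/\zeta)\|f\|_1\qquad\text{for all }f\in C^\infty(U). \tag{S8}
$$

Apply Lemma A.1 with $z=\zeta/3$ and $T_{\min}=(6M/(\zeta\omega))^{1/s}$. Draw $T$ uniformly from $T_1,\dots,T_J$, independently of the pilot. Tile $U$ by $I=(Th)^{-d}$ blocks $Q=x_Q+ThU$, and write

$$
f_Q(y)=\tau(x_Q+Thy)/a,\qquad e_Q=T^{-s}\|\nabla^sf_Q\|_r .
$$

For $r<\infty$, the mean of $e_Q^r$ over blocks is $\|\nabla^s\tau\|_r^r$. For $r=\infty$, every $e_Q$ is at most $1=K$.

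Call $Q$ *selected* if $\operatorname{av}_Q|\hat\tau|/a\le2\zeta T^s/3$. The experimenter knows which blocks are selected. For the analysis, call $Q$ *good* if $\operatorname{av}_Q\Delta\le\zeta T^s/3$ and $e_Q\le K$, and *bad* otherwise. We have three facts.

1. By Markov's inequality, the bad blocks have expected total volume at most $2\omega$.
2. A good unselected block has $\|f_Q\|_1>\zeta T^s/3$. By Lemma A.1, these blocks meet $S$ in expected volume at most $\omega$.
3. A good selected block has $\|f_Q\|_1\le\zeta T^s$. By (S8), $\|\nabla^s(\chi f_Q)\|_r\le T^s((1+\varepsilon)e_Q+\varepsilon)$.

Let $K'=(1+\varepsilon)K+\varepsilon$, and let $\mathcal F$ be the set of functions $F=\chi f$, with $f$ smooth, such that $\|\nabla^sF\|_r\le T^sK'$. These functions have compact support, so $\|F\|_1$ and $\|\nabla F\|_1$ are bounded on $\mathcal F$.

We can therefore choose a smooth probability density $\phi$ with the following two properties, by making its support a small ball about the origin. First, $\operatorname{supp}\chi+\operatorname{supp}\phi\subset(0,1)^d$. Second, $\|F*\phi-F\|_1\le\varepsilon/(\gamma\bar M)$ for all $F\in\mathcal F$. The family $\mathcal G=\{F*\phi:F\in\mathcal F\}$ is uniformly bounded and uniformly Lipschitz. Hence it is totally bounded in the supremum norm.

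Put $\chi_Q=\chi$ on selected blocks and $\chi_Q=0$ on the others, and let $g_Q=(\chi_Qf_Q)*\phi$. Convolution with $\phi$ does not increase $L^r$ norms, so every good block satisfies

$$
g_Q\in\mathcal G,\qquad T^{-s}\|\nabla^sg_Q\|_r\le(1+\varepsilon)e_Q+\varepsilon. \tag{S9}
$$

Let $\delta'_Q$ denote $\delta'$ on $Q$, rescaled to $U$. The loss $\bar\ell$ is bounded by $\bar M$ and is $\gamma\bar M$-Lipschitz in its first argument. On a good selected block, replacing $f_Q$ by $\chi f_Q$ and then by $g_Q$ thus changes the integrated loss by at most $2\varepsilon$. With the first two facts above, this gives

$$
\mathbb E\int_S\bar\ell(\tau/a,\delta')\le\mathbb E\bar R+O(\varepsilon),\qquad \bar R=\frac1I\sum_{Q\text{ good}}\int_U\bar\ell(g_Q,\delta'_Q). \tag{S10}
$$

**Step 3: A finite game for each block.** For $g\in\mathcal G$, define $\Gamma(g)=\psi(T^{-s}\|\nabla^sg\|_r)$ if $r<\infty$, and $\Gamma(g)=(1+2\varepsilon)^{\gamma\beta}$ if $r=\infty$. From now on, probes are applied to $T^{d/2}g$, while losses are measured for $g$.

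We claim that for each $\lambda\in[0,\bar\lambda]$ there is a probe $A_\lambda$ of type $k$, with cost always at most $\Lambda$, such that

$$
\mathbb E_g\Big[\int_U\bar\ell(g,\delta)+\lambda(t-1)\Big]\le C_k\Gamma(g)+O(\varepsilon)\qquad\text{for all }g\in\mathcal G. \tag{S11}
$$

Let $\pi$ be a finitely supported prior on $\mathcal G$. Apply (3) to the law of $T^{d/2}g$. Since $d(1-\beta)/2=s\beta$, there is a probe with expected cost at most one and Bayes regret at most

$$
C_k\big(T^{-s}e(\pi)\big)^{\gamma\beta}+\varepsilon\le C_k\,\mathbb E_\pi\Gamma(g)+\varepsilon .
$$

For finite $r$, the inequality uses $z^\nu\le1-\nu+\nu z$. If $e(\pi)=0$, then $g=0$ and the bound is trivial. Stop this probe just before its cost would exceed $\Lambda$. That happens with probability at most $1/\Lambda$ and adds at most $\bar M/\Lambda=\varepsilon$ to the truncated regret. So (S11) can be achieved on average under any such $\pi$.

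By (F3), the left side of (S11) is uniformly continuous in $g$ for the supremum norm, uniformly over probes with cost at most $\Lambda$. The function $\Gamma$ is bounded. We can thus choose a finite set $\mathcal G_0\subset\mathcal G$ such that each $g\in\mathcal G$ has a representative in $\mathcal G_0$ at which both $\Gamma$ and the left side of (S11), for every such probe, differ by at most $\varepsilon$.

The payoff vectors of these probes form a bounded convex subset of $\mathbb R^{\mathcal G_0}$. The minimax theorem for finitely many states turns the bound for each prior on $\mathcal G_0$ into one probe that works for all states in $\mathcal G_0$, up to a further $\varepsilon$. This proves (S11).

If $k\in\{\rm iid,st\}$, the law of the cost does not depend on $g$. In these cases we run the same argument with $\lambda=0$, among probes that also have expected cost at most one. The resulting probe satisfies (S11) for every $\lambda\ge0$, and we use it as $A_\lambda$ for all $\lambda$.

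We will need $A_\lambda$ only for $\lambda$ in a finite grid of mesh at most $\varepsilon/\Lambda$. Thus finitely many probes are used, and they do not depend on $n$.

**Step 4: Running a probe with real participants.** To answer a query of cell $c$ with precision $\eta$ in block $Q$, repeat the following $m=\lceil\eta n(Th)^d\rceil$ times. Draw $X'$ uniformly from $c$, draw an independent shift $X''$ from $\phi$, and put $X=X'-X''$ modulo one. Enroll a pair at $x_Q+ThX$, and record

$$
\frac{\chi_Q(X)\,Y+\sigma\sqrt{1-\chi_Q(X)^2}\,Z'}{a},
$$

where $Z'$ is an auxiliary standard Gaussian. Given $X$, the record has law $N\big((\chi_Qf_Q)(X),\sigma^2/a^2\big)$. By the support condition on $\phi$, its unconditional mean is $\operatorname{av}_cg_Q$.

The average of the $m$ records is therefore $\operatorname{av}_cg_Q$ plus two independent errors. The first is Gaussian with variance $\sigma^2/(a^2m)\le1/(\eta T^d)$. We add noise to make this variance exactly $1/(\eta T^d)$. The second comes from sampling $X$ and has mean zero. Since $X$ has density at most $1/|c|$, on a good block its variance is at most

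$$
\frac{\|\chi_Qf_Q\|_\infty\|\chi_Qf_Q\|_1}{|c|\,m}\le\frac{(B/a)\,\zeta T^s}{|c|\,m}\longrightarrow0,
$$

because $m$ is of order $a^{-2}$.

After multiplication by $T^{d/2}$, the answer is within $o(1)$ in total variation of an ideal answer for $T^{d/2}g_Q$. The number of queries is bounded. So on good blocks, conditionally on the past, the implemented probe satisfies (S11) up to $o(1)$. On any block, a run of cost $t$ uses at most $(1+o(1))\,tn/I$ pairs.

For $k={\rm st}$, the enrollment points do not depend on any outcomes. The pilot affects only how the records are formed.

For $k={\rm iid}$, the same records can be obtained from a sequence of uniform points. Give a point with local coordinate $X$ the label $X'=X+X''$ modulo one, with $X''\sim\phi$. Then $X'$ is uniform and independent of $X''$. Answer the query of $c$ using the first $m$ points in $Q$ whose labels fall in $c$. Here $\eta=|c|$, and $m$ grows as a power of $n$. By Chernoff's inequality and a union bound, $\lfloor(1+2\varepsilon)n\rfloor$ points supply all cells of all blocks with probability $1-o(1)$.

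**Step 5: Meeting the budget.** Process the blocks in a fixed order, at first without a limit on enrollment. Start from $\lambda_1=0$. On block $i$, run the probe for the grid point nearest to $\lambda_i$, and observe its cost $t_i$. Let $\lambda_{i+1}$ be the projection of $\lambda_i+I^{-1/2}(t_i-1)$ onto $[0,\bar\lambda]$.

For every $\lambda\in[0,\bar\lambda]$,

$$
(\lambda_{i+1}-\lambda)^2\le(\lambda_i-\lambda)^2+2I^{-1/2}(\lambda_i-\lambda)(t_i-1)+\Lambda^2/I .
$$

Sum over $i$, and take $\lambda=0$ and $\lambda=\bar\lambda$. With $\bar t=I^{-1}\sum_it_i$, we obtain

$$
\bar\lambda(\bar t-1)^+\le\frac1I\sum_i\lambda_i(t_i-1)+\frac{\bar\lambda^2+\Lambda^2}{2\sqrt I}.
$$

On good blocks, apply (S11) conditionally on $T$, the pilot and the earlier blocks. Rounding $\lambda_i$ adds at most $\varepsilon$. On bad blocks, use $\lambda_i(t_i-1)\le\bar\lambda\Lambda$. Their expected contribution is at most $2\omega\bar\lambda\Lambda\le2\varepsilon$. Finally, (S9) and Minkowski's inequality give

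$$
\frac1I\sum_{Q\text{ good}}\Gamma(g_Q)\le\psi(\|\nabla^s\tau\|_r)+O(\varepsilon).
$$

Together these bounds yield

$$
\mathbb E\bar R+\bar\lambda\,\mathbb E(\bar t-1)^+\le C_k\psi(\|\nabla^s\tau\|_r)+O(\varepsilon)+o(1). \tag{S12}
$$

For large $n$, the right side is bounded by a constant depending only on $d,s,r,\gamma,K_0$. Since $\bar R\ge0$, Markov's inequality gives

$$
\mathbb P(\bar t>1+\varepsilon)=O\big(1/(\bar\lambda\varepsilon)\big)=O(\varepsilon/\bar M).
$$

Now stop this phase if it would need more than $(1+2\varepsilon)n$ pairs, and set $\delta'=0$ in that event. By Step 4, the event has probability $O(\varepsilon/\bar M)+o(1)$. Stopping thus adds $O(\varepsilon)+o(1)$ to the truncated regret. Including the pilot, the trial uses at most $(1+4\varepsilon)n$ pairs. Combining (S7), (S10) and (S12) proves (S6). ∎

### B.4 Proof of Lemma 2.5

Fix $\varepsilon\in(0,1)$ and a partition of $\mathcal X$ into dyadic cubes $D=x_D+lU$. Let $p_D$ and $\sigma_D$ be the suprema of $p$ and $\sigma$ on $D$. Put $q_D=\inf_Dq$ for iid trials, and $q_D=\mu(D)/|D|$ otherwise. The latter is positive because $\Psi(\mu)<\infty$. Define $v$, $W_D$ and $u_D$ as in (S1), with $L'=L$.

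Assign $n_D=\lfloor(1-\varepsilon)Nq_D|D|\rfloor$ pairs to $D$. In an iid trial, retain each $X_i\in D$ with probability $q_D/q(X_i)$. This supplies $n_D$ uniform points in every $D$, except on an event of exponentially small probability. The loss on that event is at most $B^\gamma$. In all cases, add noise to raise the noise level on $D$ to $\sigma_D$.

On each $D$, apply Lemma 2.4 to

$$
\tau_D(y)=\frac{\tau(x_D+ly)}{u_Dl^s},
$$

which is observed with noise level $\sigma_D/(u_Dl^s)$. For finite $r$,

$$
\|\nabla^s\tau_D\|_r^r=\frac{\int_D|\nabla^s\tau|^r}{L^rW_D}\le\frac1{W_D},
$$

and for $r=\infty$ we have $\|\nabla^s\tau_D\|_\infty\le1$. The lemma therefore applies uniformly over $\mathcal T$. In both cases,

$$
\sum_DW_D\,\psi(\|\nabla^s\tau_D\|_r)\le1.
$$

The regret incurred on $D$ is at most

$$
p_D\,|D|\,(u_Dl^s)^\gamma\Big(\frac{\sigma_D^2}{u_D^2l^{2s}n_D}\Big)^{\gamma\rho}\big(C_k\psi(\|\nabla^s\tau_D\|_r)+\varepsilon\big).
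$$

Since $s\beta=d\rho$, the factor before the last parenthesis is asymptotic to $((1-\varepsilon)N)^{-\gamma\rho}|D|v_Du_D^{\gamma\beta}$. Summing over $D$ and using (S1),

$$
\limsup_NN^{\gamma\rho}H_N\le(1-\varepsilon)^{-\gamma\rho}\,(C_k+\varepsilon)\,L^{\gamma\beta}\,\|v\|_\kappa .
$$

As $l\to0$, we have $\|v\|_\kappa\to\Psi(q)$ in the iid case. In the other cases, Jensen's inequality gives $|D|q_D^{-\xi}\le\int_Dq^{-\xi}$, and so $\limsup\|v\|_\kappa\le\Psi(\mu)$.

For static and adaptive trials, enroll the unused pairs so that each $D$ receives $N\mu(D)$ pairs up to rounding, and ignore their outcomes. Finally, let $\varepsilon$ and $l$ tend to zero sufficiently slowly with $N$. The resulting sequence attains the stated bound, and in the static and adaptive cases its composition converges to $\mu$ uniformly in $\tau$. ∎
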